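# Approximating the Shapley Value of All Facts in Near-Linear Time in the Lineage of a Fixed SPJU Query

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value quantifies the contribution of a database fact to a query answer. Computing it is #P-hard already for simple joins. Permutation sampling may need on the order of $n^w$ samples for a relative guarantee, with $n$ facts and $w$ atoms, and the fast heuristics have no guarantee. We give a randomized algorithm that, for every fixed Select-Project-Join-Union (SPJU) query, approximates the Shapley values of *all* facts within a factor $1\pm\varepsilon$ in $O(m\varepsilon^{-2}\log n)$ operations, given the lineage as a DNF with $m$ terms. The algorithm extends to bags with multiplicities in binary. Under the randomized Gap-ETH and Orthogonal Vectors hypotheses, its dependence $2^{O(w)}$ on the query cannot be made subexponential, and the DNF cannot be replaced by a provenance circuit. We then ask when the lineage can be avoided. For self-join-free conjunctive queries, assuming the Orthogonal Vectors and Hyperclique hypotheses, all values can be approximated in time near-linear in the *database* exactly when the query is acyclic and excludes a pattern that we call a fork.

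## 1 Introduction

A user who is surprised by a query answer wants to know which facts are responsible for it. Suppose that a query finds a route between two countries. The *lineage* of this answer lists all qualifying routes, but does not tell the essential flights from the replaceable ones. Livshits et al. [17] proposed to make this distinction with the Shapley value. They showed that computing it is #P-hard for every non-hierarchical self-join-free conjunctive query.

Deutch, Frost, Kimelfeld and Monet [11] looked for methods that work in practice. Their exact algorithm compiles the lineage into a tractable circuit. It often succeeds, but it can run out of memory. For such cases they proposed CNF Proxy, a linear-time score meant to rank the facts. It has no guarantee, and on their running example it gives the score 0 to the most influential fact.

The alternative with a guarantee is to sample permutations [17]. A permutation credits only one fact, and a positive value can be very small. In
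$$(x_1\wedge\dots\wedge x_w)\vee y_1\vee\dots\vee y_{n-w},$$
the value of $x_1$ is $\Theta(n^{-w})$ for fixed $w$. About $n^w$ permutations are thus needed before $x_1$ is credited once.

We show that a relative guarantee for all facts costs only logarithmically many passes over the lineage. As in permutation sampling, we let the facts arrive at random times. We then ask, for every term and every fact in it, how much time the term has before a competing term would take the credit. These deadlines give an unbiased estimate of every Shapley value, whose relative variance does not depend on the database.

Our contributions are the following.

- Given a monotone DNF with $m$ terms of size at most $w$, we approximate all Shapley values within $1\pm\varepsilon$, with probability $1-\delta$, in $O(w^28^w\,m\,\varepsilon^{-2}\log(n/\delta))$ operations (Theorem 3.1). This covers every SPJU query, with self-joins and constants. It extends to bags with binary multiplicities, where values can be exponentially small.
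- We prove two conditional lower bounds. Under randomized Gap-ETH, an exponential dependence on $w$ is necessary (Proposition 4.1). Under the Orthogonal Vectors hypothesis, no method that is near-linear in a provenance *circuit*, as CNF Proxy is, can always rank the facts of positive value first (Proposition 4.2).
- We classify the self-join-free conjunctive queries, possibly with exogenous relations, for which all values can be approximated in time near-linear in the database (Theorem 5.1). The algorithm is unconditional. The lower bound assumes the Orthogonal Vectors and Hyperclique hypotheses.

*Related work.* The complexity of exact computation was further studied in [7, 15]. Compilation-based methods for Banzhaf and Shapley values were made much faster in [1, 2], but remain exponential in the worst case. To our knowledge, permutation sampling has been the only polynomial-time scheme with a relative guarantee for all SPJU queries. The facts of positive value are the *causes* of Meliou et al. [19], also called relevant facts [8, 21]. Reshef et al. [21] used them to rule out approximation for queries with negation, and studied exogenous relations.

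We borrow several ideas. The integral formula for the Shapley value is due to Owen [20]. Charging an event to its first satisfied term comes from Karp, Luby and Madras [16]. Conditional sampling with exponential clocks is standard in network reliability [14], and our variance bound is a relative of the moment inequalities for "new better than used" lifetimes [5]. Section 5.2 uses the decomposition behind free-connex queries and star size [4, 13]. Section 5.3 follows the idea of reducing approximate counting to decision [10], which has a non-adaptive version for graphs [3]. Those results estimate a single edge count, whereas we need the probabilities of $n$ non-monotone events from one shared set of queries.

*Paper organization.* Section 2 gives the definitions. Section 3 presents the algorithm on lineages, and Section 4 its limits. Section 5 proves the dichotomy, and Section 6 concludes.

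## 2 The Shapley value of facts

**Relational databases and queries.** A database $D$ is a finite set of facts, split into exogenous facts $D_x$ and endogenous facts $V$. We write $n=|V|$ and assume $n\ge2$. SPJU queries are unions of conjunctive queries (UCQs). We consider Boolean queries, since an answer tuple can be substituted for the free variables. A *match* of a conjunctive query is an assignment of its variables that sends every atom to a fact of $D$.

The *lineage* of $q$ is the monotone function $\varphi(E)=q(D_x\cup E)$ on subsets $E\subseteq V$. It is represented by a DNF with one term for each match of a disjunct, namely the set of endogenous facts that the match uses. The size of a term is bounded by the number of atoms. A *minterm* is an inclusion-minimal set $E$ with $\varphi(E)=1$.

**Shapley values.** A fact $f$ is *pivotal* for $E$ if $\varphi(E)=0$ and $\varphi(E\cup\{f\})=1$. The Shapley value $\mathrm{Sh}(f)$ is the probability that $f$ is pivotal for the set of its predecessors in a uniformly random order of $V$. We call $f$ a *cause* if it is pivotal for some set. This holds iff $f$ lies in a minterm, and iff $\mathrm{Sh}(f)>0$.

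> PROBLEM: $(\varepsilon,\delta)$-approximation, for $\varepsilon,\delta\in(0,1/2]$.
>
> INPUT: A database, or its lineage in DNF.
>
> OUTPUT: Numbers $\hat s_f$ such that, with probability at least $1-\delta$, we have $|\hat s_f-\mathrm{Sh}(f)|\le\varepsilon\,\mathrm{Sh}(f)$ for all $f$ simultaneously.

Sorting by $\hat s_f$ then orders correctly any two facts whose values differ by a factor above $(1+\varepsilon)/(1-\varepsilon)$. We count arithmetic operations and random draws at unit cost, and indicate the precision needed.

**Bags.** In a bag, each fact $x\in V$ has $r_x\ge1$ copies. Following [11], every copy is a player, and a set of copies satisfies the query if its underlying set of facts does. We then write $\mathrm{Sh}(f)$ for the total value of the copies of $f$, and put $R=\sum_xr_x$. Sets are the case $r_x=1$. After this section, bags appear only in Section 3.

**Arrival times.** Give every copy an independent exponential arrival time of rate 1. This orders the copies uniformly. The first copy of $x$ arrives at a time $u_x$ that is exponential of rate $r_x$. Let
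$$X_t=\{x: u_x<t\},\qquad \pi_f(t)=\Pr[f\text{ is pivotal for }X_t].$$
Note that $\pi_f(t)=e^{-r_ft}\Pr[f\text{ is pivotal for }X_t\setminus\{f\}]$. Conditioning on $u_f=t$ therefore gives
$$\mathrm{Sh}(f)=r_f\int_0^\infty\pi_f(t)\,dt.\tag{1}$$

If $f$ lies in a minterm of size $s$, then
$$\mathrm{Sh}(f)\ge R^{-s}.\tag{2}$$
Indeed, with at least this probability the order starts with prescribed copies of the facts of the minterm, with $f$ last.

**Example 2.1.** The flight query of [11] has the lineage
$$a_1\vee(a_2\wedge a_4)\vee(a_2\wedge a_5)\vee(a_3\wedge a_4)\vee(a_3\wedge a_5)\vee(a_6\wedge a_7).$$
The direct flight $a_1$ has value $43/105$, and $a_6$ has value $8/105$.

## 3 Approximation from the lineage

The main result of the paper is the following.

**Theorem 3.1.** *Given a monotone DNF with $m$ terms of size at most $w$, an $(\varepsilon,\delta)$-approximation for its $n$ variables can be computed with*
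$$O\big(w^2\,8^w\,m\,\varepsilon^{-2}\log(n/\delta)\big)$$
*operations. For bags with multiplicities in binary, it can be computed with $2^{O(w)}m\,\varepsilon^{-2}\,\mathrm{polylog}(mR/(\varepsilon\delta))$ bit operations.*

The Shapley value is linear, and relative errors are preserved by nonnegative sums. Hence the theorem, applied to each answer, also handles COUNT and nonnegative SUM over the answers of a UCQ.

We first define the estimator and analyze it, and then show how to evaluate it.

### 3.1 The estimator

Let $S_1,\dots,S_m$ be the terms. We may assume that they are nonempty, since otherwise all values are 0. For $f\in S_i$, call an index $j$ a *rival* of $(i,f)$ if $j<i$ or $f\notin S_j$. The *deadline* of $(i,f)$ is
$$\sigma_{i,f}=\min_{j\text{ rival of }(i,f)}\ \max_{x\in S_j\setminus S_i}u_x,$$
where $\max\emptyset=0$ and $\min\emptyset=\infty$. It is the time at which a rival would be completed if the facts of $S_i$ were present from the start. Define
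$$I_{i,f}(s)=\int_0^s r_fe^{-r_ft}\prod_{x\in S_i\setminus\{f\}}\big(1-e^{-r_xt}\big)\,dt,
\qquad
Z_f=\sum_{i:\,f\in S_i}I_{i,f}(\sigma_{i,f}).$$

**Lemma 3.2.** $\mathbb E[Z_f]=\mathrm{Sh}(f)$.

*Proof.* Fix $t>0$. If $f$ is pivotal for $X_t$, then the first term contained in $X_t\cup\{f\}$ contains $f$. For $S_i\ni f$, we claim that $f$ is pivotal with first term $S_i$ iff

1. $f\notin X_t$,
2. $S_i\setminus\{f\}\subseteq X_t$, and
3. no rival $j$ of $(i,f)$ has $S_j\setminus S_i\subseteq X_t$.

Conditions 1 and 2 are necessary. Under them $X_t\cup S_i=X_t\cup\{f\}$. Condition 3 then says that $X_t\cup\{f\}$ contains no earlier term and no term avoiding $f$. Since $f\notin X_t$, the latter means $\varphi(X_t)=0$. This proves the claim.

Condition 3 is the event $\sigma_{i,f}\ge t$, which involves only arrival times outside $S_i$. The three conditions are thus independent, and
$$\pi_f(t)=\sum_{i:\,f\in S_i}e^{-r_ft}\prod_{x\in S_i\setminus\{f\}}\big(1-e^{-r_xt}\big)\cdot\Pr[\sigma_{i,f}\ge t].$$
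Multiply by $r_f$, integrate, and apply (1). ∎

**Lemma 3.3.** $\mathbb E[Z_f^2]\le4^w\,\mathrm{Sh}(f)^2$.

*Proof.* View $Z_f$ as a function of the vector $u$. It is nondecreasing, because the deadlines and the functions $I_{i,f}$ are.

Doubling $u$ doubles every deadline. The inequalities $e^{-2a}\le e^{-a}$ and $1-e^{-2a}\le2(1-e^{-a})$, with a change of variable, give $I_{i,f}(2s)\le2^{|S_i|}I_{i,f}(s)$. Hence $Z_f(2u)\le2^wZ_f(u)$.

Let $u'$ and $u''$ be independent copies of $u$. The coordinatewise minimum has doubled rates, so $u^*=2\min(u',u'')$ has the same law as $u$. As $u^*\le2u'$ and $u^*\le2u''$, we get
$$Z_f(u^*)^2\le4^w\,Z_f(u')\,Z_f(u'').$$
Take expectations, and use independence and Lemma 3.2. ∎

### 3.2 Algorithm

Comparing every term with all its rivals would take quadratic time. We avoid this by grouping terms according to the subsets they contain.

**Lemma 3.4.** *Given $u$, all deadlines can be computed with $O(w^22^wm)$ operations.*

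*Proof.* For $A\subseteq S_j$, let $d(A,j)=\max_{x\in S_j\setminus A}u_x$. If $A\subseteq S_i\cap S_j$, then $d(A,j)\ge\max_{x\in S_j\setminus S_i}u_x$, with equality for $A=S_i\cap S_j$. Let $L_A$ be the increasing list of the indices $j$ with $A\subseteq S_j$. Then
$$\sigma_{i,f}=\min_{A\subseteq S_i}\ \min\Big(\min_{j\in L_A,\ j<i}d(A,j),\ \ \min_{j\in L_A,\ f\notin S_j}d(A,j)\Big).\tag{3}$$

The lists have total length at most $2^wm$. We build them by radix sorting the pairs $(A,j)$, and keep a pointer from each pair to its position.

The first inner minimum in (3) is a prefix minimum of $L_A$. One scan of $L_A$ gives all of these.

For the second, find an index $j_A$ that minimizes $d(A,j)$ on $L_A$. If $f\notin S_{j_A}$, the minimum is $d(A,j_A)$. For each of the at most $w$ facts $f\in S_{j_A}$, we obtain it by one more scan.

The scans cost $O(w^2)$ per list entry. Afterwards, (3) costs $O(w)$ for each of the at most $w2^wm$ triples $(i,f,A)$. ∎

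*Proof of Theorem 3.1.* Average $\lceil4^{w+1}/\varepsilon^2\rceil$ independent samples of $(Z_f)_f$. By Lemmas 3.2 and 3.3 and Chebyshev's inequality, each coordinate has relative error at most $\varepsilon$ with probability at least $3/4$. The coordinatewise median of $O(\log(n/\delta))$ such averages is an $(\varepsilon,\delta)$-approximation.

For sets, $I_{i,f}(s)=(1-e^{-s})^{|S_i|}/|S_i|$. The increasing map $s\mapsto1-e^{-s}$ commutes with minima and maxima, and makes each $u_x$ uniform on $[0,1]$. We can thus work with uniform variables throughout. Lemma 3.4 gives the stated cost.

For bags, expanding the product writes $I_{i,f}$ as a signed sum of at most $2^{w-1}$ integrals of exponentials, each in closed form.

It remains to bound the precision. If $f$ is not a cause, every term containing $f$ contains a term avoiding $f$. All deadlines of $f$ are then 0, so $Z_f=0$ exactly. If $f$ is a cause, then by (2) we can afford an additive error $\varepsilon R^{-w}/2$, after halving $\varepsilon$. The function $Z_f$ is $mR$-Lipschitz in $u$ for the maximum norm. So $O(w\log R+\log(m/\varepsilon))$ bits after the binary point suffice. ∎

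Algorithm 1 summarizes one sample in the case of sets.

> **Algorithm 1: one sample for all facts**
>
> 1. Draw $u_x$ uniformly from $[0,1]$ for every variable $x$.
> 2. Scan every list $L_A$ as in Lemma 3.4.
> 3. Compute every $\sigma_{i,f}$ by (3), now with $\min\emptyset=1$.
> 4. Return $Z_f=\sum_{i:\,f\in S_i}\sigma_{i,f}^{|S_i|}/|S_i|$ for every $f$.

**Example 3.5.** In Example 2.1, the facts $a_1$ and $a_6$ each occur in one term, and all other terms are its rivals. With uniform times, the four terms over $a_2,\dots,a_5$ are all incomplete at time $t$ with probability $p(t)=1-(2t-t^2)^2$. Hence
$$\mathbb E Z_{a_1}=\int_0^1p(t)(1-t^2)\,dt=\frac{43}{105},\qquad
\mathbb E Z_{a_6}=\int_0^1t\,p(t)(1-t)\,dt=\frac8{105}.$$

## 4 Limits of the approach

Our lower bounds use the following standard hypotheses, all for bounded-error randomized algorithms.

- **Gap-ETH** [12, 18]. There are $\gamma,c>0$ such that time $O(2^{cN})$ does not suffice to distinguish satisfiable 3-CNFs with $N$ clauses from those in which every assignment satisfies at most $(1-\gamma)N$ clauses.
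- **Orthogonal Vectors (OV).** A tuple of 0/1 vectors is *orthogonal* if no coordinate is 1 in all of them. For all $k\ge2$ and $\eta>0$, time $O(N^{k-\eta})$ does not suffice to decide whether $k$ sets of $N$ vectors of dimension $d=\lceil\log^2N\rceil$ contain an orthogonal tuple with one vector from each set. This follows from the randomized Strong Exponential Time Hypothesis [22].
- **Hyperclique.** For all $r\ge2$, time $M\,\mathrm{polylog}\,M$ does not suffice to decide whether an $r$-uniform hypergraph with $M$ edges has $r+1$ vertices all of whose $r$-subsets are edges.

We start with the dependence on the width.

**Proposition 4.1.** *Under Gap-ETH, there is $c'>0$ such that no randomized algorithm with running time $2^{c'w}\mathrm{poly}(m)$ approximates within a factor 2 the Shapley value of a given variable of a monotone DNF with $m$ terms of size at most $w$.*

*Proof.* Given a 3-CNF with $N\ge2$ clauses, take the usual graph on its $M\le3N$ literal occurrences. Two occurrences are adjacent if they share a clause or contradict each other. The independence number is the largest number of simultaneously satisfiable clauses.

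Let $C=\lceil2^{5/\gamma}\rceil$ and $w=3CN$, and consider
$$\varphi=(x_1\wedge\dots\wedge x_w)\vee\bigvee_{\{a,b\}\text{ an edge}}(y_a\wedge y_b).$$
The variable $x_1$ is pivotal exactly for the sets $\{x_2,\dots,x_w\}\cup\{y_a:a\in J\}$ with $J$ independent. Thus $\mathrm{Sh}(x_1)=\sum_J\beta(|J|)$, where
$$\beta(i)=\frac{(w-1+i)!\,(M-i)!}{(w+M)!},\qquad\frac{\beta(i+1)}{\beta(i)}=\frac{w+i}{M-i}\ge C.$$
In the satisfiable case, $\mathrm{Sh}(x_1)\ge\beta(N)$. In the other case, $\mathrm{Sh}(x_1)\le2^{3N}C^{-\gamma N}\beta(N)\le4^{-N}\beta(N)$. A factor-2 approximation separates the two. Since $m=O(N^2)$, any $c'<c/(3C)$ proves the claim. ∎

A provenance circuit can be much smaller than the DNF, so one may hope to work on it directly. For $k\ge2$, consider
$$q_k=\exists y,x_1,\dots,x_k\ \bigwedge_{i=1}^kA_i(x_i)\wedge R_i(x_i,y).$$
Its lineage has the circuit $\bigvee_y\bigwedge_i\bigvee_x\big(A_i(x)\wedge R_i(x,y)\big)$, which has size $O(|D|)$ and is built in near-linear time. Its DNF has at most $|D|^k$ terms. For fixed $\varepsilon$ and $\delta$, Theorem 3.1 thus takes time $O(|D|^k\log|D|)$. Under OV, this exponent is optimal even for a much weaker task.

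**Proposition 4.2.** *Under OV, for all $k\ge2$ and $\eta>0$, no randomized algorithm with running time $O(|D|^{k-\eta})$ orders the endogenous facts so that the causes for $q_k$ come first.*

*Proof.* Let $U_1,\dots,U_k$ be the sets of vectors. For $v\in U_i$, create the facts $A_i(v)$ and $R_i(v,0)$, and the fact $R_i(v,j)$ for every coordinate $j\in\{1,\dots,d\}$ with $v_j=1$. The endogenous facts are all the $A_i(v)$ and all the $R_1(v,0)$. The database has size $O(Nd)$.

Every tuple $(v^1,\dots,v^k)$ gives the term $\{A_1(v^1),\dots,A_k(v^k),R_1(v^1,0)\}$. It also gives this term without $R_1(v^1,0)$ iff it is not orthogonal. There are no other terms. So $R_1(v,0)$ is a cause iff $v$ begins an orthogonal tuple.

Take the first fact of the form $R_1(v,0)$ in the order. If an orthogonal tuple exists, then one begins with $v$. We test this in time $O(N^{k-1}d)$, which contradicts OV. ∎

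## 5 Approximation without the lineage

We now determine when time near-linear in the database is possible. Throughout this section, $q$ is a self-join-free Boolean conjunctive query. Constants and repeated variables inside an atom can be removed by selection and projection, so we assume there are none.

As in [21], some relations may be declared exogenous, meaning that they hold only exogenous facts. The other atoms are called *endogenous*, and their relations may hold facts of both kinds. We assume that there is at least one endogenous atom.

Two variables are *adjacent* if they occur in a common atom. A *fork* consists of endogenous atoms $A,A',F$, non-adjacent variables $x$ of $A$ and $x'$ of $A'$, and a set $Y$ of variables such that

- $Y$ is connected under adjacency and contains no variable of $A$ or $A'$;
- $Y$ contains a neighbor of $x$, a neighbor of $x'$, and a variable of $F$.

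Acyclic means $\alpha$-acyclic, that is, having a join tree.

**Theorem 5.1.** *If $q$ is acyclic and has no fork, an $(\varepsilon,\delta)$-approximation can be computed in time*
$$|D|\cdot(\log|D|/\varepsilon)^{O(1)}\cdot\log(1/\delta),$$
*where the constants depend on $q$. Otherwise, under OV and Hyperclique, no $(1/2,1/3)$-approximation runs in time $|D|\,\mathrm{polylog}|D|$.*

**Example 5.2.** The query $R(u,x)\wedge S(x,y)\wedge T(y,v)$ is on the easy side, although its lineage can be quadratic and its exact values are #P-hard. So is every acyclic query with at most two endogenous atoms. With all atoms endogenous, the query $A(x)\wedge R(x,y)\wedge S(y,z)\wedge A'(z)$ has a fork with $Y=\{y\}$.

We first prove the lower bound. For the upper bound, we show how to list the causes, and then how to obtain all Shapley values from a few such lists.

### 5.1 The hard queries

An approximation reveals the causes, so it is enough to show that they are hard to find.

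*Cyclic queries.* Under Hyperclique, no cyclic self-join-free Boolean conjunctive query can be evaluated in time $|D|\,\mathrm{polylog}|D|$ [9]. Given $D$, pick one endogenous atom, and make exactly the facts of its relation endogenous. Then $q$ holds in $D$ iff there is a cause.

*Queries with a fork.* Let $U,U'$ be sets of $N$ vectors of dimension $d$. Give every vector an extra coordinate, numbered 0 and equal to 1. For $v\in U$, $v'\in U'$ and $0\le j\le d$, let $h_{v,v',j}$ send $x$ to $v$, send $x'$ to $v'$, send all of $Y$ to $j$, and send every other variable to a fixed constant.

The database contains the images of the atoms under these maps, with two restrictions. If an atom contains $x$ and meets $Y$, we require $v_j=1$. If it contains $x'$ and meets $Y$, we require $v'_j=1$. No atom contains both $x$ and $x'$, so the database has $O(Nd)$ facts and can be built in that time. The endogenous facts are those of $A$, those of $A'$, and those of $F$ with $j=0$.

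Since $Y$ is connected, a match is constant on $Y$. Since $x$ and $x'$ have neighbors in $Y$, the matches are exactly the maps $h_{v,v',j}$ with $v_j=v'_j=1$. The facts of $A$ correspond bijectively to $U$, and those of $A'$ to $U'$.

Every pair $(v,v')$ thus gives a term of three facts, one each from $A$, $A'$ and $F$. It also gives this term without the $F$-fact iff the original vectors are not orthogonal. Hence some $F$-fact is a cause iff there is an orthogonal pair. Under OV, this excludes even time $O(|D|^{2-\eta})$.

### 5.2 Listing the causes

We use three standard properties of acyclic queries [6, 23]:

- Pairwise adjacent variables all occur in one atom.
- Acyclicity depends only on the maximal variable sets of atoms, and is preserved by deleting variables.
- The facts that occur in some match can be found in time $O(|D|\log|D|)$ by semijoins.

**Lemma 5.3.** *If $q$ is acyclic and has no fork, all causes can be listed in time $O(|D|\log|D|)$.*

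*Proof.* Let $S_h$ be the term of a match $h$. An endogenous fact $f$ of an atom $F$ is a cause iff some match $h$ has $h(F)=f$ and $\varphi(S_h\setminus\{f\})=0$.

As $q$ is self-join-free, $\varphi(S_h\setminus\{f\})=1$ iff the following holds for some set $\mathcal B$ of endogenous atoms with $F\notin\mathcal B$:

> (∗) Some match agrees with $h$ on $\mathrm{vars}(\mathcal B)$ and sends all atoms outside $\mathcal B$ to exogenous facts.

Fix $\mathcal B$. Link two atoms outside $\mathcal B$ if they share a variable outside $\mathrm{vars}(\mathcal B)$, and call the connected components *blocks*. For a block $K$, put
$$Y_K=\mathrm{vars}(K)\setminus\mathrm{vars}(\mathcal B),\qquad\partial K=\mathrm{vars}(K)\cap\mathrm{vars}(\mathcal B).$$
Then (∗) says that, for every block $K$, the restriction of $h$ to $\partial K$ extends to a map of $K$ into $D_x$. If $K$ has no endogenous atom, $h$ itself is such an extension. Assume now that $K$ has one.

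We claim that some atom $H$ contains $\partial K$. If $Y_K$ is empty, then $K$ is a single atom and the claim is clear. Otherwise $Y_K$ is connected and meets every atom of $K$. Each variable of $\partial K$ then has a neighbor in $Y_K$. It also lies in an atom of $\mathcal B$, and such atoms avoid $Y_K$. Two non-adjacent variables of $\partial K$ would therefore give a fork. So the variables of $\partial K$ are pairwise adjacent, and the claim follows.

The condition on $K$ thus depends only on the fact $h(H)$. To evaluate it, consider the query formed by $K$ and the projection of $H$ onto $\partial K$. Atoms outside $K$ meet $\mathrm{vars}(K)$ only within $\partial K$. So this query has the same maximal variable sets as the restriction of $q$ to $\mathrm{vars}(K)$, and it is acyclic. Semijoins, with $K$ read over $D_x$, decide the condition for all $H$-facts at once.

Doing this for all $\mathcal B$ and $K$ labels each fact with a constant number of bits. Whether $\varphi(S_h\setminus\{h(F)\})=0$ is determined by the labels of the facts of $h$. For each combination of labels for which it holds, keep only the facts with these labels, and list by semijoins the endogenous $F$-facts that occur in a match. ∎

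### 5.3 From causes to Shapley values

A *cause query* is a pair of disjoint sets $X,Y\subseteq V$. Its answer is the set of causes of the function $E\mapsto\varphi(X\cup E)$ on subsets of $Y$. In database terms, we make $X$ exogenous and delete the endogenous facts outside $X\cup Y$.

**Proposition 5.4.** *Fix $k$. Let $V=V_1\sqcup\dots\sqcup V_k$, and let $\varphi$ be a monotone function whose minterms meet each $V_i$ at most once. An $(\varepsilon,\delta)$-approximation can be computed from $T=(\log n/\varepsilon)^{O(1)}\log(1/\delta)$ non-adaptive cause queries, in additional time $O(nT)$.*

Taking for $V_i$ the endogenous facts of the $i$-th relation, this proposition and Lemma 5.3 complete the proof of Theorem 5.1. The rest of the section proves the proposition.

Being pivotal may be a rare event. We make it more likely by letting the facts that help $f$ come from a larger set $W$, while the facts that compete with $f$ still come from $X$. For $X,W\subseteq V$, put
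$$G_f(X,W)=1\iff\text{some minterm }S\ni f\text{ has }S\setminus\{f\}\subseteq W\text{ and }\varphi\big(X\cup(S\setminus\{f\})\big)=0,$$
and $G_f(X,W)=0$ otherwise. Then $G_f(X,X)=1$ iff $f$ is pivotal for $X$.

For $X\subseteq W$ and $f\in V_i$, we claim that $G_f(X,W)=1$ iff $f$ is returned by the cause query $(X,(W\cup V_i)\setminus X)$. If $S$ witnesses $G_f(X,W)=1$, then $f$ is pivotal for $X\cup(S\setminus\{f\})$. Conversely, let $f$ be pivotal for $X\cup E$ with $E\subseteq W\cup V_i$. A minterm $S\subseteq X\cup E\cup\{f\}$ contains $f$, hence no other element of $V_i$, so it is a witness. Therefore $k$ cause queries give $G_f(X,W)$ for all $f$.

**One part at a time.** Let $U$ be a finite set. Call a function of two subsets of $U$ *elementary* if it has the form
$$c(X,W)=\max_{v\in W\cup\{*\}}a_v(X),$$
where each $a_v:2^U\to\{0,1\}$ is nonincreasing and, for $v\in U$, does not depend on whether $v\in X$. Call a convex combination of elementary functions *admissible*, and let $\alpha_v$ be the corresponding combination of the $a_v$.

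If we fix $X$ and $W$ outside $V_i$, then $G_f$ is elementary on $U=V_i$. Here $a_v$ accounts for the witnesses $S$ with $(S\setminus\{f\})\cap V_i=\{v\}$, and $a_*$ for those where this set is empty.

An admissible $c$ is nonincreasing in $X$, and is nondecreasing and subadditive in $W$. Moreover,
$$\alpha_v(X)\le c(X,W\cup\{v\})\le c(X,W)+\alpha_v(X).\tag{4}$$

For $t>0$ and an integer $B\ge1$, we define a random pair $(X,P)$, whose law we denote by $\mathcal P(t,B)$. Place on each element of $U$ an independent Poisson number of *points*, with mean $Bt$. Give each point an independent uniform label in $\{1,\dots,B\}$. Let $P$ be the set of all points, and $X$ the set of points with label 1.

As arguments or subscripts of $c$, $a$ and $\alpha$, points stand for their underlying elements. With this convention $X$ has the law of $X_t\cap U$. Put $\mu_c(t)=\mathbb E\,c(X,X)$.

**Lemma 5.5.** *Let $c$ be admissible and $(X,P)\sim\mathcal P(t,B)$. Then*

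*(a) $\mu_c(s)\ge(s/t)\,\mu_c(t)$ for $0<s\le t$;*

*(b) $\mathbb E\,c(X,P)\le B\,\mu_c(t)$.*

*Proof.* We may assume that $c$ is elementary.

(a) Keep each point of $X$ with probability $s/t$. This gives the law at time $s$. If $c(X,X)=1$, the value remains 1 whenever the witness is $*$ or a chosen witnessing point is kept.

(b) Fix $P$, and take a labeling with $c(X,P)=1$ and $c(X,X)=0$. Some point $v\in P\setminus X$ has $a_v(X)=1$. Change its label to 1. For the new set $X'$ we have $c(X',X')=1$, and $v$ is the only point of $X'$ with $a_v(X')=1$. So $v$ can be recovered, and the map is at most $(B-1)$-to-one. ∎

The next lemma shows that multiplying the density of helping facts by $B$ multiplies the upper tail of $c$ by almost exactly $B$. The reason is that a large value is nearly always due to a single point.

**Lemma 5.6.** *Let $c$ be admissible and $(X,P)\sim\mathcal P(t,B)$. Let $\nu>0$ satisfy $\mu_c(t/2)\le\nu$, and let $0<\gamma\le1/3$. Put $\theta=B\nu/\gamma^2$ and $\chi(z)=\min(\max(z-\theta,0),\theta)$. Then*
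$$\Big|\tfrac1B\,\mathbb E\,\chi\big(c(X,P)\big)-\mathbb E\,\chi\big(c(X,X)\big)\Big|\le36\gamma\nu.$$

*Proof.* Write $X-v$ and $P-v$ for the removal of a point $v$. Note that $\alpha_v(X)=\alpha_v(X-v)$. Call $v\in P$ *dominant* if
$$\alpha_v(X)>\theta/3\quad\text{and}\quad c(X-v,P-v)\le\gamma\theta.$$
There is at most one dominant point. Indeed, a second one $v'$ would give $c(X-v,P-v)\ge\alpha_{v'}(X)>\theta/3\ge\gamma\theta$.

For $Q\in\{X,P\}$, let $T_Q=\sum_{v\in Q\text{ dominant}}\chi(\alpha_v(X))$. Neither $\alpha_v(X)$ nor the dominance of $v$ depends on the label of $v$. Hence $\mathbb E\,T_P=B\,\mathbb E\,T_X$. With $B_X=1$ and $B_P=B$, it therefore suffices to prove
$$\mathbb E\,\big|\chi(c(X,Q))-T_Q\big|\le18\,B_Q\,\gamma\nu.\tag{5}$$

*Case 1: $Q$ contains a dominant point $v$.* By (4), $\alpha_v(X)\le c(X,Q)\le\alpha_v(X)+\gamma\theta$. The error is thus at most $\gamma\theta$, which is at most $3\gamma\,c(X,Q)$. By Lemma 5.5, $\mathbb E\,c(X,Q)\le2B_Q\nu$. This case contributes at most $6B_Q\gamma\nu$ to (5).

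*Case 2: $Q$ contains no dominant point.* The error is at most $\theta$, and it vanishes unless $c(X,Q)>\theta$. Let $\mathcal E$ be the event that we are in this case and $c(X,Q)>\theta$.

Split $P$ into $P'$ and $P''$ by independent fair coins, and put
$$\Pi=c(X\cap P',\,Q\cap P')\cdot c(X\cap P'',\,P'').$$
The two halves are independent and have the law $\mathcal P(t/2,B)$. So Lemma 5.5(b) gives $\mathbb E\,\Pi\le B_QB\nu^2$.

We claim that, for every outcome $(X,P)$ in $\mathcal E$, the mean of $\Pi$ over the coins is at least $\gamma\theta^2/12$. We use that, by subadditivity, replacing the second argument of $c$ by a random half of it retains at least half of the value on average.

- Suppose that some $v\in Q$ has $\alpha_v(X)>\theta/3$. It is not dominant, so $c(X-v,P-v)>\gamma\theta$. With probability $1/2$ we have $v\in P'$. The first factor of $\Pi$ then exceeds $\theta/3$. The second is at least $c(X-v,P'')$, whose conditional mean is at least $\gamma\theta/2$. This gives the claim.
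- Otherwise, let $Q_1\subseteq Q$ be minimal with $c(X,Q_1)>\theta/3$, and let $Q_2=Q\setminus Q_1$. Either $Q_1$ is empty, or $c(X,Q_1)\le2\theta/3$ by (4). In both cases $c(X,Q_2)>\theta/3$. Now $\Pi\ge c(X,Q_1\cap P')\,c(X,Q_2\cap P'')$. These two factors are independent, and each has mean at least $\theta/6$. Since $\theta^2/36\ge\gamma\theta^2/12$, the claim follows.

Case 2 therefore contributes at most
$$\theta\Pr[\mathcal E]\le\frac{12B_QB\nu^2}{\gamma\theta}=12B_Q\gamma\nu,$$
which proves (5). ∎

**All parts together.** Fix $f$. A *prefix* of length $i$ is a sequence $\rho$ of pairs $X_j\subseteq W_j\subseteq V_j$, for $j\le i$. Let $g_s(\rho)$ be the mean of $G_f$ when the first $i$ parts of its arguments are given by $\rho$, and both arguments equal the random set $X_s$ on the remaining parts.

For the empty prefix, $g_s=\pi_f(s)$. For a prefix of length $k$, $g_s$ is a value of $G_f$. Applying Lemma 5.5(a) to each remaining part gives
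$$g_s(\rho)\ge(s/t)^k\,g_t(\rho)\qquad(0<s\le t).\tag{6}$$

**Lemma 5.7.** *Let $t>0$, let $L\ge2$ be an integer, let $0<\eta\le1/2$, and let $0\le i\le k$. There is a randomized procedure that takes a prefix $\rho$ of length $i$ and a number $\nu\ge2^{-L}$, and returns $\hat g\ge0$ such that*
$$g_{t/2}(\rho)\le\nu\quad\Longrightarrow\quad\mathbb E\,|\hat g-g_t(\rho)|\le\eta\nu.$$
*It evaluates $G_f$ on $(L/\eta)^{O(1)}$ extensions of $\rho$, and uses that many further operations. The pairs that extend $\rho$ are drawn independently of $f$, $\rho$, $\nu$ and $\varphi$. If $G_f$ is identically 0, it returns 0.*

*Proof.* We use downward induction on $i$. For $i=k$, return the value of $G_f$.

For $i<k$, consider the admissible functions on $V_{i+1}$
$$c(X,W)=g_t\big(\rho,(X,W)\big),\qquad\tilde c(X,W)=g_{t/2}\big(\rho,(X,W)\big).$$
Then $\mu_c(t)=g_t(\rho)$, and the hypothesis says that $\mu_{\tilde c}(t/2)\le\nu$. By (6), $\mu_c(t/2)\le\nu_1$, where $\nu_1=2^k\nu$.

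Put $\gamma=\eta/(42\cdot2^kL)$ and $\theta_b=2^b\nu_1/\gamma^2$. Define
$$\chi_0(z)=\min(z,\theta_1),\qquad\chi_b(z)=\min(\max(z-\theta_b,0),\theta_b)\quad(1\le b<L).$$
Since $\theta_L\ge1$, these functions sum to $z$ on $[0,1]$. For each $b<L$, draw $M=\lceil\gamma^{-6}\rceil$ independent pairs $(X^{b,j},P^{b,j})\sim\mathcal P(t,2^b)$. Consider
$$\Psi=\sum_{b=0}^{L-1}\frac1M\sum_{j=1}^M2^{-b}\chi_b\big(c(X^{b,j},P^{b,j})\big).$$

Level 0 has $P=X$ and no bias. Lemma 5.6 applies to every other level, so $|\mathbb E\Psi-g_t(\rho)|\le36L\gamma\nu_1$. Each function $2^{-b}\chi_b$ takes values in $[0,2\nu_1/\gamma^2]$, so the average at each level has standard deviation at most $\gamma\nu_1$. Thus $\mathbb E|\Psi-g_t(\rho)|\le37L\gamma\nu_1$.

The procedure returns $\Psi$ with each value $c(X^{b,j},P^{b,j})$ replaced by a recursive estimate. That estimate uses the bound $2^b\nu/\gamma^3$ and the accuracy $\gamma^4$.

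By Lemma 5.5, $\mathbb E\,\tilde c(X^{b,j},P^{b,j})\le2^{b+1}\nu$. So the hypothesis of the recursive call fails with probability at most $2\gamma^3$. When it fails, the value of $2^{-b}\chi_b$ changes by at most $2\nu_1/\gamma^2$. When it holds, the expected change is at most $\gamma\nu$, because $\chi_b$ is 1-Lipschitz. The replacement thus adds at most $5L\gamma\nu_1$ to the expected error. The total is at most $42L\gamma\nu_1=\eta\nu$.

There are $LM$ recursive calls, and both $LM$ and $\gamma^{-4}$ are polynomial in $L/\eta$. The depth is at most $k$, which gives the stated cost. The laws of the pairs depend only on $t$ and $b$. ∎

*Proof of Proposition 5.4.* If $f$ is not a cause, then $G_f$ is identically 0, and so are all estimates below. Assume that $a=\mathrm{Sh}(f)>0$. Then $a\ge n^{-k}$ by (2). By (1) and (6),
$$a\ge\int_0^t(s/t)^k\,\pi_f(t)\,ds=\frac{t\,\pi_f(t)}{k+1}\qquad\text{for all }t>0.\tag{7}$$

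Put $\eta=\varepsilon/128$, $t_0=\eta n^{-k}$, $\Lambda=2\ln(1/t_0)$ and $L=\lceil\log_2(n^k/t_0)\rceil$. Draw $t$ from $[t_0,1/t_0]$ with density $1/(\Lambda t)$. Since $\pi_f(t)\le e^{-t}$, the times outside this interval contribute at most $2t_0$ to (1). So the mean of $\Lambda t\,\pi_f(t)$ is within $2\eta a$ of $a$.

Suppose that we have a guess $\lambda\ge a$. Apply Lemma 5.7 to the empty prefix, with the bound $\nu=2(k+1)\lambda/t$ and the accuracy $\eta/(2(k+1)\Lambda)$. We have $\nu\ge2^{-L}$, and $\pi_f(t/2)\le\nu$ by (7). Hence $\Lambda t\hat g$ differs from $\Lambda t\,\pi_f(t)$ by at most $\eta\lambda$ in expectation.

By (7), $\Lambda t\,\pi_f(t)$ lies in $[0,(k+1)\Lambda\lambda]$. The average of $\lceil((k+1)\Lambda/\eta)^2\rceil$ independent copies of $\Lambda t\hat g$ is therefore at expected distance at most $4\eta\lambda$ from $a$. With probability at least $3/4$, this distance is at most $16\eta\lambda=\varepsilon\lambda/8$.

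Use as guesses the numbers $\lambda=1,\frac12,\frac14,\dots$ that are at least $n^{-k}$. Let $\hat a_\lambda$ be the median of $O(\log(n/\delta))$ independent averages. With probability $1-\delta$, we have $|\hat a_\lambda-a|\le\varepsilon\lambda/8$ for all causes $f$ and all guesses $\lambda\ge a$.

Output the first $\hat a_\lambda$ that is at least $\lambda/4$, or 0 if there is none. The smallest guess $\lambda\ge a$ satisfies $\lambda<2a$, so it passes this test. We therefore stop at some $\lambda\ge a$. At that point $a\ge\lambda/4-\lambda/8=\lambda/8$, and the error is at most $\varepsilon a$.

The sampled times and pairs depend neither on $f$ nor on any answer. One set of them serves all facts, and each full prefix costs $k$ cause queries. Only the underlying sets of the pairs are needed, and these are drawn in time $O(n)$. Finally, all numerical steps have Lipschitz constants polynomial in $n/\varepsilon$, and the sampling probabilities are needed only to additive error polynomial in $\varepsilon\delta/n$. So $O(\log(n/(\varepsilon\delta)))$ bits of precision suffice. ∎

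## 6 Conclusion

For a fixed SPJU query, once the DNF lineage is available, all Shapley values can be approximated to any fixed relative error in logarithmically many linear-time passes. For self-join-free conjunctive queries, and under OV and Hyperclique, acyclicity and the absence of forks characterize when near-linear time in the database is possible.

We have not run experiments. Algorithm 1 uses only grouping, minima and sums, and is a natural candidate for the fallback step in the hybrid method of [11]. In contrast, the exponent of the logarithm in Theorem 5.1 grows quickly with the query, and we do not claim that this second algorithm is practical.

We leave open whether Theorem 3.1 can be derandomized with a polynomial dependence on $1/\varepsilon$, and how Theorem 5.1 extends to self-joins and unions.
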